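# Lossless Tensor-view Topological Representations of Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor-view topological networks describe a graph by a $K\times Q\times P\times P$ tensor that stacks the persistence images of $K$ vertex filtrations at resolution $P$. We ask which shapes of this tensor lose no information. Specifically, we seek the least number $K$ of fixed functions with $P$ levels whose tensor of pixel counts determines every graph on $N$ labelled nodes. With ordinary persistence the answer is $\Theta(N^2/(P\log N))$ for all $2\le P\le N$, which is $\Theta(N/\log N)$ at full resolution $P=N$. The lower bound also covers graph-dependent functions, such as centralities quantized to $P$ levels. With extended persistence the full-resolution answer drops to $\Theta(\log N)$, and the graph can be decoded in polynomial time. For $P\le N/(\log N\log\log N)$ the extended answer is $\Theta((N/P)^2/\log(N/P))$. At the remaining resolutions our bounds differ by a factor $O(\sqrt{\log N\log\log N})$. We also show that ordinary persistence of clique complexes needs exactly $\binom N2$ fixed functions, and we bound from below the exact Tucker ranks of a lossless count tensor.

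## 1 Introduction

Persistent homology (PH) is widely used to give graph neural networks information about components and cycles. A single filtration sees only part of a graph, so recent architectures use several. The Tensor-view Topological Graph Neural Network of Wen, Chen and Chen [19] takes $K$ vertex functions and computes $Q$ persistence images of resolution $P\times P$ for each. It arranges them in a *persistence image (PI) tensor*, whose learned features pass through low-rank layers. A later model builds a tensor of the same shape from extended persistence [20].

The purpose of this design is to retain the discriminating features of many filtrations at a small cost. In these works, however, $K$, $P$ and the ranks are hyperparameters. It is not known how large they must be before the tensor retains the whole graph, or whether a finer resolution can replace additional filtrations.

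In this paper, we study these questions for graphs on $N$ labelled nodes. The answer depends strongly on the kind of persistence. The ordinary tensor effectively uses only one of its two pixel modes. The extended tensor uses both, and at full resolution this reduces the number of filtrations from almost linear to logarithmic.

The main difficulty is that an extended diagram counts the cycles of an interlevel subgraph but not its edges. The two counts differ by the number of components, which depends nonlinearly on the unknown graph. We place the nodes on a circle and compare complementary arcs. This lets a decoder recognize when the component term is harmless. A counting argument shows that, for some node, it is almost always harmless, and an erasure code supplies the missing values.

Our contributions are the following. (1) We prove that $\Theta(\log N)$ fixed functions are necessary and sufficient for a lossless extended tensor at $P=N$, with polynomial-time decoding. We also find the optimal order of $K$ for every $P\le N/(\log N\log\log N)$ (Theorem 3.5). (2) We find the optimal order of $K$ for ordinary persistence at every resolution, and its exact value for ordinary persistence of clique complexes (Theorems 4.1 and 4.2). (3) We bound the exact Tucker ranks of lossless count tensors (Theorem 4.3). All proofs are in the Appendix.

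### 1.1 Related Work

**Expressivity of Persistent Homology.** The power of PH to separate graphs has been compared with the Weisfeiler–Leman tests [2, 13] and characterized for color-based filtrations [14]. Extended persistence [6] and its variants are studied in [15, 21, 22]. These works ask which pairs of graphs can be separated by a suitable filtration. We ask for one small family of filtrations that separates all labelled graphs at once. To our knowledge, no polylogarithmic bound was known for such a family.

**Reconstruction from Diagrams.** Finitely many height functions determine a shape under suitable assumptions [7]. For a graph in general position in $\mathbb R^d$, Belton et al. [3] use $N^2-N+d+1$ augmented diagrams. Fasy et al. [10] find the edges from $O(|\mathcal E|\log N)$ adaptively chosen diagrams. Their model differs from ours because it allows only height functions. We take from them the idea of reading from a diagram how many neighbors lie below a node. Gutzeit et al. [12] use alternating cycles to find graphs with equal ordinary diagrams. Our logarithmic lower bound uses an alternating four-cycle, together with a hub that hides it from extended persistence.

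**Queries and Codes.** Recovering a graph from non-adaptive edge counts of induced subgraphs takes $\Theta(N^2/\log N)$ queries [11], whereas non-adaptive component counts require $\Omega(N^2)$ [4]. The case $P=2$ of Theorem 4.1 is essentially the former result. Our union bounds follow the coin-weighing argument of Erdős and Rényi [9]. Prefix sums along random orders form a code of repeat–accumulate type [8, 16], and property (P1) below is a scrambling property in the sense of Spencer [18]. The new step is to extract certified symbols of such a code from cycle counts.

## 2 Preliminaries

**Problem Setting.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph on $\mathcal V=[N]$, and let $\mathcal N(a)$ be the neighborhood of node $a$. For $S\subseteq\mathcal V$, the induced subgraph $\mathcal G[S]$ has $e(S)$ edges, $\beta_0(S)$ components and cycle rank $\beta_1(S)$, so
$$e(S)=|S|-\beta_0(S)+\beta_1(S).\tag{1}$$
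A filtration function of resolution $P$ is a map $f:\mathcal V\to[P]$, where $2\le P\le N$. We write $w=N/P$. A fixed real-valued function has at most $N$ levels, so it is covered by the case $P=N$. Throughout, $N$ is sufficiently large, constants are absolute unless indicated, and $\log$ is the natural logarithm.

**Persistent Homology.** Let $\mathcal G_{\le j}$ and $\mathcal G_{\ge i}$ be the subgraphs induced by the sublevel and superlevel sets of $f$. Except in Theorem 4.2, we treat graphs as one-dimensional complexes. The *ordinary* diagrams $Dg_0,Dg_1$ come from the filtration $\mathcal G_{\le1}\subseteq\dots\subseteq\mathcal G_{\le P}$. The *extended* diagrams [6] come from
$$H_*(\mathcal G_{\le1})\to\dots\to H_*(\mathcal G)\to H_*(\mathcal G,\mathcal G_{\ge P})\to\dots\to H_*(\mathcal G,\mathcal G_{\ge1})=0 .$$
For a graph there are four of them (see, e.g., [22]):

- $\mathrm{Ord}_0$ consists of the finite points of $Dg_0$.
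- $\mathrm{Rel}_1$ consists of the finite zero-dimensional points of the superlevel filtration.
- $\mathrm{Ext}_0$ has one point $(\min f,\max f)$ for each component.
- $\mathrm{Ext}_1$ has a point $(b,d)$ for each one-dimensional class that is born in $\mathcal G_{\le b}$ and dies in $(\mathcal G,\mathcal G_{\ge d})$.

Diagonal points of $\mathrm{Ext}_0$ and $\mathrm{Ext}_1$ are kept.

**PI Tensors.** Given $f_1,\dots,f_K$, the *count tensor* $\boldsymbol{\mathcal Z}(\mathcal G)$ has as its $(k,q,b,d)$ entry the multiplicity of $(b,d)$ in the $q$-th diagram of $f_k$. Thus $Q=2$ in the ordinary case and $Q=4$ in the extended case. An ordinary point $(b,\infty)$ is stored in the otherwise unused pixel $(b,b)$.

Smoothed persistence images [1] of these diagrams are linear functions of $\boldsymbol{\mathcal Z}$, so our lower bounds on $K$ apply to them. The upper bounds apply whenever the linear map is injective. This holds, for example, for positive weights and a Gaussian evaluated at the pixel centers, because the Gaussian kernel matrix is positive definite.

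**Definition 2.1 (Lossless Tensor).** Fixed functions $f_1,\dots,f_K:\mathcal V\to[P]$ are *lossless* if $\mathcal G\mapsto\boldsymbol{\mathcal Z}(\mathcal G)$ is injective on all graphs on $\mathcal V$. The least such $K$ is denoted $K_{\rm ord}(N,P)$ for ordinary persistence and $K_{\rm ext}(N,P)$ for extended persistence.

When nodes have distinct features, sorting the features supplies the labels. The resulting tensor is then invariant under permutations of the input.

**Lemma 2.2.**

(a) The ordinary diagrams of $f$ determine $e(S)$ for every sublevel set $S$.

(b) The extended diagrams determine the ordinary ones, and for all $i\le j$,
$$\beta_1\big(f^{-1}[i,j]\big)=\#\{(b,d)\in\mathrm{Ext}_1:\ b\le j,\ d\ge i\}.\tag{2}$$

(c) If $f=\phi\circ g$ with $\phi$ nondecreasing, the diagrams of $g$ determine those of $f$.

## 3 Methodology: Lossless Extended PI Tensors

In this section, we construct the filtration functions and a decoder that recovers one neighborhood at a time. We assume $P\ge4$ and set
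$$h=\lfloor P/4\rfloor,\qquad d_0=1500,\qquad \Lambda=2^{20},\qquad T=\Big\lceil C_0\Big(\log N+\frac{w}{\log 2w}\Big)\Big\rceil,$$
where $C_0$ is a large constant. The cases $P=2,3$ are treated in Appendix A.4.

### 3.1 Circular Filtration Functions

Mark the $2h$ *cuts* $0,\frac1{2h},\dots,\frac{2h-1}{2h}$ on the circle $[0,1)$. They divide it into $2h$ *bins*. Draw $T$ *placements* $z_1,\dots,z_T:\mathcal V\to[0,1)$ with all positions independent and uniform. Almost surely the positions are distinct and avoid the cuts.

Let $L_t(a)=\{u:z_t(u)<z_t(a)\}$. For a cut $\theta$, let $J_t^+(a,\theta)$ be the set of nodes on the open arc from $z_t(a)$ to $\theta$ in the positive direction. Define $J_t^-(a,\theta)$ in the same way with the negative direction. These two sets partition $\mathcal V\setminus\{a\}$.

There are $2hT$ pairs $(t,\theta)$. Such a pair is *opposite* to $a$ if $\theta$ lies in the closed half circle, $[0,\frac12]$ or $[\frac12,1]$, that does not contain $z_t(a)$.

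Partition $\mathcal V$ into $\lceil N/h\rceil$ batches of at most $h$ nodes. For each $t$, each batch $B$ and each origin $o\in\{0,\frac12\}$, define a function as follows. Walk around the circle from $o$, and start a new level at every cut and immediately before and after every node of $B$. This uses at most $4h\le P$ levels. For $t=1$ and $o=0$, also include the reversed functions $P+1-f$. The total number of functions is
$$K=(2T+1)\lceil N/h\rceil=O(wT).\tag{3}$$

Each node $a$ is alone on its level in the functions of its batch. If $(t,\theta)$ is opposite to $a$, one of the two open arcs from $z_t(a)$ to $\theta$ avoids $0$ and the other avoids $\frac12$. Hence $J_t^\pm(a,\theta)$ and $J_t^\pm(a,\theta)\cup\{a\}$ are interlevel sets of these functions. By Lemma 2.2, the extended tensor gives:

- **(D1)** the number $|\mathcal N(a)\cap L_t(a)|$ for all $a$ and $t$, and also $|\mathcal N(a)|$ by means of the reversed functions;
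- **(D2)** the difference $\beta_1(J\cup\{a\})-\beta_1(J)$ for $J=J_t^\pm(a,\theta)$, whenever $(t,\theta)$ is opposite to $a$.

The decoder needs three properties of the placements, none of which refers to a graph. We write $x(J)=\sum_{u\in J}x_u$.

**Lemma 3.1.** With probability at least $1-1/N$, the following hold for every node $a$.

- **(P1)** For every $S\subseteq\mathcal V\setminus\{a\}$ with $|S|<d_0$ and every $u\notin S\cup\{a\}$, some $t$ has $u\in L_t(a)$ and $S\cap L_t(a)=\emptyset$.
- **(P2)** For every $S\subseteq\mathcal V\setminus\{a\}$ with $|S|=d_0$, at most a fraction $5/d_0$ of all pairs $(t,\theta)$ satisfy $\min_\pm|S\cap J_t^\pm(a,\theta)|\le1$.
- **(P3)** For every nonzero $x\in\{-1,0,1\}^{\mathcal V\setminus\{a\}}$, at least a fraction $1/96$ of all pairs $(t,\theta)$ are opposite to $a$ and have $x(J_t^+(a,\theta))\ne0$. If $N\le\Lambda h$, this remains true with "$\neq0$" replaced by "odd".

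### 3.2 Certified Neighbor Counts

The decoder maintains a set $U$ of unresolved nodes, initially $\mathcal V$. It knows the adjacency of every pair that has an endpoint outside $U$. For $a\in U$, let $\Gamma_a=\mathcal N(a)\cap U$. By (D1), the decoder knows $|\Gamma_a|$ and $|\Gamma_a\cap L_t(a)|$.

For $J\subseteq\mathcal V\setminus\{a\}$, let $\psi(a,J)$ be the number of components of $\mathcal G[J]$ that meet $U$ and contain a neighbor of $a$. For a pair $(t,\theta)$, put
$$\psi^\pm=\psi\big(a,J_t^\pm(a,\theta)\big),\qquad y^\pm=|\Gamma_a\cap J_t^\pm(a,\theta)|-\psi^\pm .$$
Thus $y^\pm$ is a neighbor count with an unknown error $\psi^\pm$. The two arcs are complementary, so the sum of the two errors can be observed. We call $(t,\theta)$ *certified* for $a$ if it is opposite to $a$ and
$$y^+\ne0,\qquad y^-\ne0,\qquad y^++y^-=|\Gamma_a|-2 .$$

**Lemma 3.2.** The decoder can compute $y^+$ and $y^-$ for every pair opposite to $a$. Every certified pair satisfies
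$$|\Gamma_a\cap J_t^+(a,\theta)|=y^++1.\tag{4}$$

The next lemma limits how often the error is large. It says that a growing graph cannot merge more components than it has created.

**Lemma 3.3.** Fix a linear order on $\mathcal V$, and let $J_a$ be the set of nodes before $a$. Then
$$\#\{a\in U:\psi(a,J_a)\ge2\}\ \le\ \#\{a\in U:\psi(a,J_a)=0\}.$$

### 3.3 Decoding by Peeling

While $U$ is nonempty, the decoder performs one of two steps.

1. If some $a\in U$ has $|\Gamma_a|<d_0$, it deletes from $U\setminus\{a\}$ every set $L_t(a)$ with $|\Gamma_a\cap L_t(a)|=0$. It returns the remaining nodes as $\Gamma_a$.
2. Otherwise, it finds $a\in U$ for which exactly one subset of $U\setminus\{a\}$ satisfies all the certified equations (4). It returns this subset as $\Gamma_a$.

It then removes $a$ from $U$.

**Lemma 3.4.** Under (P1)–(P3), for every graph, the required step can always be performed and returns the true $\Gamma_a$. If $N\le\Lambda h$, this remains so when the equations in Step 2 are read modulo 2.

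### 3.4 Provable Benefits of Extended Persistence

**Theorem 3.5.** There are constants $c,C>0$ such that, for all large $N$ and all $2\le P\le N$, with $w=N/P$,
$$c\Big(\frac{w^2}{\log 2w}+\log N\Big)\ \le\ K_{\rm ext}(N,P)\ \le\ C\Big(\frac{w^2}{\log 2w}+w\log N\Big).$$
In particular:

(i) $K_{\rm ext}(N,N)=\Theta(\log N)$. With probability at least $1-1/N$, the $O(\log N)$ functions of Section 3.1 allow every graph to be decoded in time polynomial in $N$.

(ii) $K_{\rm ext}(N,P)=\Theta(w^2/\log w)$ whenever $P\le N/(\log N\log\log N)$.

The lower bound has two sources. The term $w^2/\log2w$ reflects the capacity of the pixels: one filtration yields $O(P^2\log2w)$ bits, while a graph has $\binom N2$. Part (ii) shows that this capacity is attained up to a constant. The term $\log N$ is combinatorial. Any shorter list of orders confuses two graphs that each have only six edges.

The bounds do not match when $w$ is unbounded and of smaller order than $\log N\log\log N$. There their ratio is $O(\sqrt{\log N\log 2w})=O(\sqrt{\log N\log\log N})$, by the inequality of arithmetic and geometric means. We have not closed this gap.

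## 4 Comparisons

### 4.1 Ablation of the Persistence Module

We first replace extended persistence by ordinary persistence.

**Theorem 4.1.** Uniformly over $2\le P\le N$,
$$K_{\rm ord}(N,P)=\Theta\Big(\frac{N^2}{P\log N}\Big).$$
Moreover, let $K\le N^2/(32P\log_2N)$, and let any rule assign to each graph its own $K$ functions of resolution $P$. Then all but a fraction $o(1)$ of the graphs on $\mathcal V$ share their ordinary tensor with a non-isomorphic graph.

The second statement covers quantized centralities, including those proposed in [19], and quantized learned filtrations.

The theorem also locates the source of the gain in Theorem 3.5. If the births and deaths in $\mathrm{Ext}_0$ and $\mathrm{Ext}_1$ are listed separately, all four diagrams can be read from the ordinary diagrams of $f$ and $P+1-f$. At least $K_{\rm ord}/2$ functions are then needed. The gain therefore comes from the pairing.

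Filling in cliques makes the requirement larger still.

**Theorem 4.2.** Suppose the tensor records the ordinary diagrams, in all dimensions, of the clique complexes of the sublevel graphs. For every $P\ge2$, the least size of a lossless family of fixed functions is exactly $\binom N2$.

**Table 1.** Least number of fixed filtration functions in a lossless tensor.

| Complex and persistence | $P=N$ | $P\le N^{1-\varepsilon}$ |
|---|---|---|
| Clique complex, ordinary | $\binom N2$ | $\binom N2$ |
| Graph, ordinary | $\Theta(N/\log N)$ | $\Theta(N^2/(P\log N))$ |
| Graph, extended | $\Theta(\log N)$ | $\Theta_\varepsilon(N^2/(P^2\log N))$ |

### 4.2 Effect of Tucker Low-Rankness

Write $(D_1,\dots,D_4)=(K,Q,P,P)$. The error bound of [19] for Tucker-low-rank features depends on the ranks through the core size $R=\prod_mR_m$ and the loading size $\sum_mD_mR_m$. For a lossless count tensor, these cannot both be small.

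**Theorem 4.3.** Consider a lossless family, ordinary or extended. Suppose that every count tensor has an exact decomposition $\boldsymbol{\mathcal Z}(\mathcal G)=\boldsymbol{\mathcal C}\times_1\boldsymbol U_1\cdots\times_4\boldsymbol U_4$ with $\boldsymbol U_m\in\mathbb R^{D_m\times R_m}$, where the core and the loadings may depend on $\mathcal G$. Then
$$R+\sum_{m=1}^4D_mR_m\ \ge\ \frac{\binom N2}{\log_2(2N^2+2)} .$$
The extended tensor of Section 3.1 with $P=\lceil\sqrt N\rceil$ attains this order. If $\boldsymbol U_1$ does not depend on $\mathcal G$, then also $R_1\ge K_{\rm ord}(N,P)$ or $R_1\ge K_{\rm ext}(N,P)$, respectively.

The theorem concerns exact decompositions of the counts. It does not restrict approximate decompositions or real-valued features learned from them.

### 4.3 Computational Complexity

The decoder runs for $N$ rounds. Each round computes $O(NhT)$ values $y^\pm$, each by one search for connected components. When $N\le\Lambda h$, and in particular when $P=N$, Step 2 is Gaussian elimination over $\mathbb F_2$ for at most $N$ systems. The total time is then polynomial. At lower resolutions Step 2 uses exhaustive search, and we claim no efficient algorithm. Our constants are large and have not been optimized.

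## 5 Conclusion

We have studied the shapes of PI tensor that retain a whole labelled graph. At full resolution, $\Theta(\log N)$ fixed filtrations are needed with extended persistence, compared with $\Theta(N/\log N)$ with ordinary persistence. For $P\le N^{1-\varepsilon}$, the optimal number scales as $P^{-2}$ in the first case and $P^{-1}$ in the second. Two problems remain open: closing the gap in Theorem 3.5 near full resolution, and replacing the random placements by explicit ones.

## Appendix A: Proofs

We use McDiarmid's inequality [17]. Let $W$ be a function of $n$ independent variables, and suppose that changing one variable changes $W$ by at most $\delta$. Then each one-sided deviation of size $\lambda$ from $\mathbb EW$ has probability at most $\exp(-2\lambda^2/(n\delta^2))$.

We also use the following inequality, with an absolute constant $C_1$:
$$\sigma\log\frac{2e\omega}{\sigma}\ \le\ C_1\frac{\omega}{\log2\omega}\,\log2\sigma\qquad(1\le\sigma\le\omega).\tag{5}$$
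To prove it, note that the left side increases with $\sigma$. If $\sigma\ge\sqrt\omega$, it is at most $\omega\log 2e$, and $\log2\sigma\ge\frac12\log2\omega$. Otherwise it is at most $\sqrt\omega\log(2e\omega)=O(\omega/\log2\omega)$, and $\log2\sigma\ge\log2$.

### A.1 Proof of Lemma 2.2

(a) The diagrams give $\beta_0$ and $\beta_1$ of each sublevel set. Apply (1).

(b) The finite points of $Dg_0$ form $\mathrm{Ord}_0$. The points at infinity of $Dg_0$ and $Dg_1$ are given by the births in $\mathrm{Ext}_0$ and $\mathrm{Ext}_1$.

There are no two-dimensional cells, so no one-dimensional class dies in the ascending part of the sequence. The right side of (2) is therefore the dimension of the kernel of $H_1(\mathcal G_{\le j})\to H_1(\mathcal G,\mathcal G_{\ge i})$. For the same reason, this kernel consists of the cycles of $\mathcal G_{\le j}$ that are supported in $\mathcal G_{\ge i}$. These form the cycle space of $\mathcal G[f^{-1}[i,j]]$.

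(c) The sequence of homology groups of $f$ is obtained from that of $g$ by omitting and repeating terms. ∎

### A.2 Proof of Lemma 3.1

**(P1).** In one placement, $u$ is first and $a$ is second among $S\cup\{u,a\}$ with probability at least $(d_0+1)^{-2}$. There are at most $N^{d_0+2}$ choices of $(a,S,u)$. The failure probability is at most $N^{d_0+2}e^{-T/(d_0+1)^2}$.

**(P2).** Fix $a$, $S$ and $\theta$, and order $S\cup\{a\}$ around the circle starting from $\theta$. The rank of $a$ is uniform, so $|S\cap J_t^+(a,\theta)|$ is uniform on $\{0,\dots,d_0\}$. The event in (P2) thus has probability $4/(d_0+1)$. One placement changes the fraction of such pairs by at most $1/T$. By McDiarmid's inequality and a union bound, the failure probability is at most $N^{d_0+1}e^{-2T/d_0^2}$.

**(P3).** Fix $a$ and $x$, let $s$ be the size of the support of $x$, and condition on $z_1(a),\dots,z_T(a)$. In each placement, the half circle opposite to $a$ has $h$ bins. A *window* of length $\ell$ is a union of $\ell$ consecutive such bins.

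The sum of $x$ over a window is the difference of the values $x(J_t^+(a,\theta))$ at its two end cuts. Each cut is an end of at most two windows of length $\ell$. It therefore suffices to find, for one $\ell$, at least $Th/24$ windows with nonzero sum among all placements. These give at least $Th/48=2hT/96$ of the required pairs. The same holds with odd sums.

*Case 1: $s\le\Lambda h$.* Take $\ell=\lceil h/(2s)\rceil$. Then $\ell\le\max(1,h/s)\le\Lambda h/s$, and each placement has $h-\ell+1\ge h/2$ windows. A node falls in a given window with probability $\ell/(2h)$. The window therefore has odd sum with probability
$$\tfrac12\big(1-(1-\ell/h)^s\big)\ \ge\ \tfrac12\big(1-e^{-1/2}\big)\ >\ \tfrac16 .$$
So the number $W$ of odd windows has mean at least $Th/12$. It is a function of $Ts$ independent positions, each of which affects it by at most $2\ell$. Hence
$$\Pr[W\le Th/24]\ \le\ \exp\Big(-\frac{2(Th/24)^2}{Ts(2\ell)^2}\Big)\ \le\ \exp\Big(-\frac{Ts}{1152\Lambda^2}\Big).$$
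There are at most $N(2N)^s$ choices of $(a,x)$ with support size $s$. For large $C_0$, the total failure probability in this case is at most $N^{-2}$. If $N\le\Lambda h$, this is the only case, which proves the assertion about odd sums.

*Case 2: $s>\Lambda h$.* Take $\ell=1$. After replacing $x$ by $-x$ if necessary, $n\ge s/2$ entries equal $1$. Condition also on the positions of all other nodes.

Fix $r\ge1$ opposite bins in one placement. Their sums all vanish only if they receive prescribed numbers $k_1,\dots,k_r$ of these $n$ nodes. Let $p_\lambda$ be the Poisson mass function with mean $\lambda$. The multinomial probability of this event is
$$\frac{p_{n(1-r/2h)}\big(n-\sum_jk_j\big)\ \prod_{j=1}^r p_{n/2h}(k_j)}{p_n(n)} .$$
Stirling's formula gives $\max_kp_\lambda(k)\le\lambda^{-1/2}$ and $p_n(n)\ge1/(e\sqrt n)$. Since $r\le h$, the probability is at most
$$e\sqrt2\,(2h/n)^{r/2}\le(64h/s)^{r/2}.$$

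The placements are independent, and the $Th$ opposite bins have $2^{Th}$ subsets. So the probability that at least half of these bins have zero sum is at most
$$2^{Th}(64h/s)^{Th/4}=(1024h/s)^{Th/4}\le(h/s)^{Th/8}.$$
The last step uses $s/h>2^{20}$.

Put $\sigma=s/h$ and $\omega=N/h$, so that $4w\le\omega\le8w$. The number of choices of $(a,x)$ is at most $N(2eN/s)^s$. By (5), this is at most $N\exp(2C_1h\,\omega\log\sigma/\log2\omega)$. For large $C_0$ we have $2C_1\omega/\log2\omega\le T/16$. The failure probability for this value of $s$ is then at most $N\sigma^{-Th/16}\le Ne^{-T/16}$.

Summing over $s$ and over the three properties gives a total failure probability at most $1/N$, once $C_0$ is large. ∎

### A.3 Proofs of Lemmas 3.2–3.4

**Proof of Lemma 3.2.** Let $J=J_t^\pm(a,\theta)$, and let $\kappa$ be the number of components of $\mathcal G[J]$ that contain a neighbor of $a$. Adding $a$ changes $\beta_0$ by $1-\kappa$. By (1),
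$$\beta_1(J\cup\{a\})-\beta_1(J)=|\mathcal N(a)\cap J|-\kappa .$$
The left side is given by (D2).

The decoder knows the neighbors of $a$ outside $U$. It also knows every edge at a node outside $U$. Hence it knows the components of $\mathcal G[J]$ that avoid $U$, and which of them contain a neighbor of $a$. Removing these two known contributions leaves $|\Gamma_a\cap J|-\psi(a,J)=y^\pm$.

Next, $y^++y^-=|\Gamma_a|-\psi^+-\psi^-$, so a certified pair has $\psi^++\psi^-=2$. If $\psi^+=0$, then $\Gamma_a\cap J_t^+(a,\theta)=\emptyset$ and $y^+=0$, which certification excludes. Likewise $\psi^-\neq0$. Hence $\psi^+=\psi^-=1$, which gives (4). ∎

**Proof of Lemma 3.3.** Insert the nodes in order, and track the number of components that meet $U$. Inserting $a\in U$ changes this number by $1-\psi(a,J_a)$. Inserting a node outside $U$ cannot increase it. The number starts at zero and is never negative, so
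$$\sum_{a\in U}\big(1-\psi(a,J_a)\big)\ge0 .$$
A term is $1$ when $\psi=0$, is $0$ when $\psi=1$, and is at most $-1$ when $\psi\ge2$. ∎

**Proof of Lemma 3.4.** Step 1 never deletes a neighbor. By (P1) with $S=\Gamma_a$, it deletes every non-neighbor.

In Step 2, the true $\Gamma_a$ satisfies the certified equations by Lemma 3.2, so a unique solution is correct. It remains to find a node whose solution is unique. In this step, $|\Gamma_a|\ge d_0$ for all $a\in U$.

Call a triple $(a,t,\theta)$ with $a\in U$ *thin* if $\min_\pm|\Gamma_a\cap J_t^\pm(a,\theta)|\le1$. Call it *bad* if it is thin or $\max_\pm\psi^\pm\ge2$. A triple that is not bad has $\psi^+=\psi^-=1$ and $y^\pm\ge1$. It is therefore certified whenever $(t,\theta)$ is opposite to $a$.

Fix $(t,\theta)$, and list the nodes by walking from $\theta$ in the negative direction. The set of nodes before $a$ is $J_t^+(a,\theta)$. By Lemma 3.3, the nodes of $U$ with $\psi^+\ge2$ are no more numerous than those with $\psi^+=0$, and the latter give thin triples. Walking in the positive direction gives the same bound for $\psi^-$. Thus there are at most three times as many bad triples as thin ones.

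Apply (P2) to a $d_0$-element subset of each $\Gamma_a$. It shows that at most a fraction $5/d_0$ of all triples are thin. Hence some $a\in U$ is bad for at most a fraction $15/d_0=1/100$ of the pairs $(t,\theta)$.

Suppose two different sets satisfy the certified equations of this $a$, and let $x$ be the difference of their indicator vectors. By (P3), at least a fraction $1/96$ of the pairs are opposite to $a$ and have $x(J_t^+(a,\theta))\ne0$. Since $1/96>1/100$, one of these pairs is certified, which is a contradiction. If $N\le\Lambda h$, the odd version of (P3) gives the same contradiction modulo 2. ∎

### A.4 Proof of Theorem 3.5

**Upper bound.** For $P\ge4$, Lemmas 3.1 and 3.4 show that the functions of Section 3.1 are lossless with probability at least $1-1/N$. Their number is given by (3), and the running time for $P=N$ is given in Section 4.3.

For $P\in\{2,3\}$, start from the construction at resolution 4. The decoder uses only $e$ and $\beta_1$ of interlevel sets, and each function has at most ten nonempty interlevel sets. Replace each such set by a two-level function that has it as the lower level. This changes the bound by a constant factor.

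**The pixel term.** The extended diagrams of one function have at most $2N+\binom N2\le N^2$ points in $4P^2$ pixels. The number of possible slices is therefore at most
$$\binom{N^2+4P^2}{4P^2}\le\big(e(1+w^2/4)\big)^{4P^2}=\exp\big(O(P^2\log2w)\big).$$
A lossless tensor takes $2^{\binom N2}$ values, so $K=\Omega(w^2/\log2w)$.

**The logarithmic term.** We show that no family with $4^{K+1}\le N-1$ is lossless. By Lemma 2.2(c), we may break ties and assume that each function is a linear order.

Fix a node $v$. By the pigeonhole principle, there is a set of at least $(N-1)/2^K\ge2^{K+2}$ nodes that lies entirely on one side of $v$ in each order. Choose disjoint subsets $X,Y$ of it, each of size $2^{K+1}$.

Process the orders one at a time. The first half of $X\cup Y$ contains at least half of one of the two sets. The second half then contains at least half of the other. We can thus halve both sets so that one precedes the other in this order. At the end we have $X=\{x_1,x_2\}$ and $Y=\{y_1,y_2\}$. In every order, one of these pairs precedes the other, and $v$ comes before or after all four nodes.

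Let $\mathcal G$ and $\mathcal G'$ both join $v$ to these four nodes. Add the edges $x_1y_1,x_2y_2$ to $\mathcal G$ and the edges $x_1y_2,x_2y_1$ to $\mathcal G'$. All other nodes are isolated and contribute the same points for both graphs.

Fix an order, and call the four nodes $p_1<p_2<q_1<q_2$. The two graphs contain the two perfect matchings between $\{p_1,p_2\}$ and $\{q_1,q_2\}$. For either matching, the descriptions in Section 2 and formula (2) give the following points, with nodes standing for their levels.

| Position of $v$ | $\mathrm{Ord}_0$ | $\mathrm{Rel}_1$ | $\mathrm{Ext}_0$ | $\mathrm{Ext}_1$ |
|---|---|---|---|---|
| before | none | $(q_1,v)$ | $(v,q_2)$ | $(q_1,v),\ (q_2,v)$ |
| after | $(p_2,v)$ | none | $(p_1,v)$ | $(v,p_1),\ (v,p_2)$ |

Hence $\boldsymbol{\mathcal Z}(\mathcal G)=\boldsymbol{\mathcal Z}(\mathcal G')$, and $K_{\rm ext}(N,P)>\frac12\log_2(N-1)-1$.

Part (i) is the case $w=1$. In part (ii) we have $\log N=O(w/\log w)$, so the two bounds have the same order. ∎

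### A.5 Proof of Theorem 4.1

**Lower bound.** The probability that a uniformly random graph has an independent set of size $\alpha=\lceil3\log_2N\rceil$ is at most $N^\alpha2^{-\binom\alpha2}=o(1)$. Let $\mathcal G$ have no such set, and let $f$ be arbitrary.

The points of $Dg_0$ born at level $i$ correspond to the components of $\mathcal G_{\le i}$ that lie entirely in level $i$. Choose one node from each such component, for all $i$. The chosen nodes are independent: none has a neighbor on a lower level, and those on a common level lie in different components. So $Dg_0$ has at most $3\log_2N$ points.

These points lie in $P(P+1)/2\le P^2-1$ pixels. This leaves at most $P^{6\log_2N}\le N^{6P}$ possibilities for $Dg_0$. The diagram $Dg_1$ is given by $P$ nonnegative integers less than $N^2$. Whichever functions are used, the tensors of these graphs therefore lie in a fixed set of size at most $N^{8KP}$.

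If $K\le N^2/(32P\log_2N)$, this size is at most $2^{N^2/4}$. Each tensor that comes from a single isomorphism class accounts for at most $N!$ graphs, and $N!\,2^{N^2/4}=o\big(2^{\binom N2}\big)$. This proves the second statement, and with it the lower bound.

**Upper bound.** Draw $T'$ independent uniform placements, and define $L_t(a)$ as before. Fix $a$ and a nonzero $x\in\{-1,0,1\}^{\mathcal V\setminus\{a\}}$ with support size $s$. Let $q=\Pr[x(L_t(a))=0]$.

The number of support nodes in $L_t(a)$ is uniform on $\{0,\dots,s\}$. It is odd with probability at least $1/3$, so $q\le2/3$. For a second bound, condition on $z_t(a)=p$ and on the positions of the nodes with the minority sign. The sum vanishes only if a binomial variable with $n\ge s/2$ trials takes a prescribed value. This has probability $O((np(1-p))^{-1/2})$, and integrating over $p$ gives $q=O(s^{-1/2})$. Together, the two bounds give $q\le(2s)^{-c_1}$ for an absolute $c_1>0$.

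The probability that some $(a,x)$ has zero sum in all placements is at most
$$\sum_{s=1}^{N}N(2eN/s)^s(2s)^{-c_1T'} .$$
By (5) with $\omega=N$, this is at most $N^22^{-c_1T'/2}<1$ for $T'=\lceil2C_1N/(c_1\log2N)\rceil$. So there are $O(N/\log N)$ orders in which the counts $|\mathcal N(a)\cap L_t(a)|$ determine every neighborhood in every graph.

These counts are differences of edge counts of prefixes. Any $P-1$ prefixes of an order are sublevel sets of one function of resolution $P$. By Lemma 2.2(a), $\lceil N/(P-1)\rceil=O(N/P)$ functions suffice for each order. The total is $O(N^2/(P\log N))$. ∎

### A.6 Proof of Theorem 4.2

Compare the complete graph with the graph obtained by deleting one edge $uv$. In both graphs, every nonempty set $S\ne\{u,v\}$ contains a node adjacent to all other nodes of $S$. Its clique complex is therefore contractible.

Unless $\{u,v\}$ is a sublevel set of $f$, the diagrams of both graphs thus consist of the single point $(\min f,\infty)$ in dimension zero. A function has at most one sublevel set of size two, so $\binom N2$ functions are necessary. Conversely, a two-level function with lower level $\{u,v\}$ reveals whether $uv$ is an edge. ∎

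### A.7 Proof of Theorem 4.3

We use the fiber representation of a low-rank tensor (cf. [5]). Let $(r_1,\dots,r_4)$ be the multilinear rank of $\boldsymbol{\mathcal Z}=\boldsymbol{\mathcal Z}(\mathcal G)$, so that $1\le r_m\le R_m$. Choose $I_m\subseteq[D_m]$ to index a row basis of the mode-$m$ unfolding. Expressing all rows in these bases gives
$$\boldsymbol{\mathcal Z}=\boldsymbol{\mathcal C}'\times_1\boldsymbol V_1\cdots\times_4\boldsymbol V_4,\qquad \boldsymbol{\mathcal C}'=\boldsymbol{\mathcal Z}[I_1,I_2,I_3,I_4],$$
where $\boldsymbol V_m$ restricts to the identity on the rows $I_m$.

The mode-$m$ unfolding of $\boldsymbol{\mathcal C}'$ has rank $r_m$. Take its lexicographically first $r_m$ independent columns. The corresponding mode-$m$ fibers of $\boldsymbol{\mathcal Z}$ equal $\boldsymbol V_m$ times this invertible submatrix, so they determine $\boldsymbol V_m$.

Thus $\boldsymbol{\mathcal Z}$ is determined by the sets $I_m$ and at most $\rho=R+\sum_mD_mR_m$ of its entries. Each entry is an integer in $[0,N^2]$. The number of possible tensors is at most
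$$2^{\sum_mD_m}(N^2+1)^\rho\le(2N^2+2)^\rho .$$
It must be at least $2^{\binom N2}$, which proves the inequality.

For $P=\lceil\sqrt N\rceil$, equation (3) gives $K=O(N/\log N)$. The trivial decomposition with $R_m=D_m$ then has $\rho=4KP^2+K^2+2P^2+16=O(N^2/\log N)$.

Finally, suppose that $\boldsymbol U_1$ is fixed. Choose at most $R_1$ of its rows that span its row space. For every graph, each mode-1 slice is a fixed linear combination of the slices with these indices. The corresponding functions are therefore already lossless, which gives the bound on $R_1$. ∎
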